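# Pose, Velocity and Landmark Position Estimation Using an IMU and an Uncalibrated Camera

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tayebi obtained an almost globally asymptotically stable observer for pose, velocity and landmark positions from an inertial measurement unit (IMU) and a calibrated camera. They assume persistently exciting bearings and three non-aligned known landmarks. We treat the same problem when all eleven intrinsic and extrinsic parameters of a pinhole camera are unknown. Besides their hypotheses, we assume known bounds on the landmark ranges and on the conditioning of the intrinsic matrix. We also assume either that the landmarks lie on no ruled quadric, or that four known landmarks form a planar quadrangle whose plane the camera stays away from. We prove that the state and the calibration then admit a uniformly globally exponentially stable observer, robust to small measurement errors, *if and only if* the rotation persistently moves every body axis. The observer has any prescribed rate. It consists of a linear filter and a minimization that is nonconvex in eleven variables. The equivalence fails with only three landmarks. For a calibrated camera, we obtain the same stability under the original hypotheses alone.

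## I. Introduction

A camera and an IMU are often the only navigation sensors of a vehicle without satellite positioning. To fuse them, one needs the intrinsic matrix of the camera and its pose relative to the IMU. These eleven parameters are usually identified offline, and they change when the camera is refocused or remounted.

Nonlinear observers provide non-local guarantees once the calibration is given. Almost global asymptotic stability (AGAS) was proved for known landmarks in [2], and almost global convergence with an accelerometer bias in [3]. Wang and Tayebi [1] estimate pose, velocity, gravity and unknown landmarks with an AGAS cascade of a Riccati observer and a pose observer. Later designs address visual-inertial odometry on a Lie group [4], or eliminate the landmark states by using bearing derivatives [5], [6]. In [6], the excitation needed for velocity and gravity is characterized exactly. All of these results concern a calibrated camera.

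Online calibration has mainly been studied through local observability. It is known from [7], [8] that the camera-IMU pose is locally observable under sufficiently rich motion, and that rotation about a single axis is degenerate. The linearized analysis in [9] includes the intrinsic parameters and lists degenerate motions. Initialization without a known calibration is considered in [10], [11]. In computer vision, critical motions for self-calibration are studied in [12], and rotation measurements are exploited in [13], [14]. We are not aware of an observer with a global stability proof for unknown intrinsic and extrinsic parameters, or of an exact description of the motions for which one exists.

This paper provides both, under known bounds on ranges and conditioning (Assumption 2) and a condition on the scene (Assumption 3). Theorem 1 shows that, under these assumptions and those of [1], the single-axis degeneracy of [7], understood uniformly in time, is the *only* obstruction to global exponential estimation. In the calibrated case it strengthens [1, Theorem 1] from AGAS to global exponential stability with no additional hypothesis. We also give the exact condition for a biased accelerometer, replace the minimization by eigenvector computations under stronger excitation, and show that the criterion fails for three landmarks.

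Several of our tools are classical. The filter follows the minimum-energy principle, which was applied to perspective outputs in [15]. The role of ruled quadrics comes from two-view geometry [16], and planar targets are standard in calibration [17]. The central new step is Lemma 3, which combines the eigenvalue idea behind the modulus constraint [18] with the information supplied by the gyroscope.

## II. Mathematical Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector, a matrix or a tuple of these. For $x,y\in\mathbb R^3$, $x^\times y=x\times y$. For $x\in\mathbb S^2$, $\pi(x)=I-xx^\top$. The space of $\mathbb R^3$-valued polynomials of degree at most two is $\mathcal P$.

A polynomial on $\mathbb R^3$ is *ruled* if it equals $\ell_1\ell_2-\ell_3\ell_4$ for real affine functions $\ell_k$. A *ruled quadric* is the zero set of a nonzero ruled polynomial. This includes planes and pairs of planes. Ten generic points lie on no quadric at all.

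The letter $C$ denotes positive constants that may depend on the true motion and on the design parameters. They never depend on time, on the initialization of the observer, or on the measurement errors. We write $x\asymp y$ for $C^{-1}x\le y\le Cx$.

### B. Excitation and Polynomials

The following is a version of a known observability argument; see [19] and [2].

**Lemma 1.** *Let $\Psi$ be a bounded continuous matrix function with $\int_t^{t+\delta}\Psi^\top\Psi\,d\tau\ge\mu I$ for all $t\ge0$, where $\delta,\mu>0$. Then there are $T,\mu'>0$ such that*
$$\int_t^{t+T}\|\Psi f\|^2d\tau\ge\mu'\max_{[t,t+T]}\|f\|^2$$
*for all $t\ge0$ and all vector polynomials $f$ of degree at most two. Any sufficiently large $T$ can be used.*

*Proof.* Let $T\ge\delta$ and normalize the maximum to $1$, attained at $\tau^*$. Markov's inequality gives $\|\dot f\|\le8/T$ on $[t,t+T]$. On a subinterval of length $\delta$ containing $\tau^*$, the $L^2$ norm of $\Psi f$ is therefore at least $\sqrt\mu-8\delta^{3/2}\sup\|\Psi\|/T$. This is positive for large $T$. ∎

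## III. Problem Formulation

### A. Kinematic Model

Let $(R,p)\in\mathbb{SO}(3)\times\mathbb R^3$ be the pose of the body and $v$ its body-frame velocity. Let $\eta=R^\top g$, where the constant gravity vector $g$ need not be known. Then
$$\dot R=R\omega^\times,\qquad \dot p=Rv,\qquad \dot v=-\omega^\times v+\eta+a,\qquad \dot\eta=-\omega^\times\eta. \tag{1}$$
The IMU signals $\omega$ and $a$ are continuous and bounded.

### B. Uncalibrated Monocular Measurements

The camera observes fixed landmarks $p_1,\dots,p_N$. It has intrinsic matrix $\mathcal K$ and constant pose $(R_c,p_c)$ in the body frame. Its center $c=p+Rp_c$ never coincides with a landmark. Set $H=(\det\mathcal K)^{-1/3}\mathcal KR_c^\top$, so that $\det H=1$. The measurements are
$$z_i=\frac{y_i}{\|y_i\|},\qquad y_i=HR^\top(p_i-c). \tag{2}$$
For a landmark in front of the camera, $z_i$ is the homogeneous pixel vector scaled to unit length, so it is available without calibration. The RQ factorization recovers $\mathcal K$ and $R_c$ smoothly from $H$.

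The first assumption collects the hypotheses of [1].

**Assumption 1.** The landmarks $p_1,\dots,p_M$ are known, $M\ge3$, and $p_1,p_2,p_3$ are not aligned. With $b_i=(p_i-c)/\|p_i-c\|$, there are $\delta_o,\mu_o>0$ such that
$$\int_t^{t+\delta_o}\pi(b_i(\tau))\,d\tau\ge\mu_oI\qquad\text{for all }t\ge0,\ i\le N. \tag{3}$$

The next two assumptions are used only for an uncalibrated camera.

**Assumption 2.** Positive constants $\bar h,r_0,r_1$ are known such that $\|H\|\le\bar h$ and $2r_0\le\|y_i(t)\|\le r_1/2$ for all $i$ and $t$.

These bounds may be arbitrarily loose. They do not restrict $R_c$ or $p_c$.

**Assumption 3.** At least one of the following holds.

- **(G)** No ruled quadric contains all the landmarks.
- **(P)** $M\ge4$, the points $p_1,\dots,p_4$ are coplanar with no three aligned, and the distance from $c(t)$ to their plane has a positive lower bound.

The decisive condition on the motion is that, for some $\delta_r,\mu_r>0$,
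$$\int_t^{t+\delta_r}\|(R(\tau)-R(t))d\|^2d\tau\ge\mu_r\qquad\text{for all }t\ge0,\ d\in\mathbb S^2. \tag{4}$$

**Remark 1.** Condition (4) depends only on $R(t)^\top R(\tau)$, hence only on the gyroscope signal. Since $Rd$ is constant exactly when $\omega\times d\equiv0$, a periodic $\omega$ satisfies (4) if and only if it takes two non-parallel values.

### C. Estimation Objective

The unknown is $\theta=(R,p,v,\eta,H,p_c,p_{M+1},\dots,p_N)$. It evolves by (1), with the remaining components constant. It belongs to a closed set $\Theta$, in which $R\in\mathbb{SO}(3)$ and the vectors $p,v,\eta,p_i$ are free. In the *calibrated case*, $H$ and $p_c$ are fixed at their true values. In the *uncalibrated case*, $p_c$ is free, and $H$ is subject only to $\det H=1$ and $\|H\|\le\bar h$. Primes denote other elements of $\Theta$, with $p_i'=p_i$ for $i\le M$.

An *observer* is any rule that produces $\hat\theta(t)$ from an initial time $t_0$, a guess $\theta^0\in\Theta$, and continuous signals $\bar\omega$, $\bar a$, $\bar z_i\in\mathbb S^2$ on $[t_0,t]$.

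It is *consistent* if it returns $\theta'(t)$ whenever it receives the initial value and the exact signals of a solution $\theta'(\cdot)$ in $\Theta$. In the uncalibrated case we require this only for solutions with $r_0\le\|y_i(\theta')\|\le r_1$. Consistency says that zero error is an equilibrium.

It is *robustly uniformly globally exponentially stable (UGES) with rate $\lambda>0$* along the true motion if there are $\alpha,\varepsilon_0>0$ such that
$$\|\hat\theta(t)-\theta(t)\|\le\alpha E(t),\qquad E(t):=e^{-\lambda(t-t_0)}\|\theta^0-\theta(t_0)\|+\varepsilon. \tag{5}$$
This must hold for all $t\ge t_0\ge0$, all $\theta^0\in\Theta$, and all signals with $\|\bar\omega-\omega\|,\|\bar a-a\|,\|\bar z_i-z_i\|\le\varepsilon\le\varepsilon_0$.

## IV. Observer Design

We first embed the model in a linear time-varying system and filter the measurements. We then extract the state and the calibration from the filter.

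### A. Linear Filtering

The vector $\chi_i=(R^\top(p_i-p),v,\eta,1)\in\mathbb R^{10}$ satisfies the body-frame equations used in [1]:
$$\dot\chi_i=A\chi_i,\qquad A=\begin{bmatrix}-\omega^\times&-I&0&0\\0&-\omega^\times&I&a\\0&0&-\omega^\times&0\\0&0&0&0\end{bmatrix}.$$
Let $h=\operatorname{vec}H$ and $\zeta_i(\theta)=(\chi_i\otimes h,\ Hp_c)\in\mathbb R^{93}$. By (2), $y_i=D\zeta_i$ for a known constant matrix $D$. Hence
$$\dot\zeta_i=F\zeta_i,\qquad \pi(z_i)D\zeta_i=0,\qquad F=\operatorname{blkdiag}(A\otimes I_9,\,0_{3\times3}). \tag{6}$$

Let $\bar F$ be $F$ evaluated at $(\bar\omega,\bar a)$. For a chosen $\lambda>0$, the filter is
$$\dot W_i=-2\lambda W_i-\bar F^\top W_i-W_i\bar F+D^\top\pi(\bar z_i)D,\qquad W_i(t_0)=U_i^\top U_i. \tag{7}$$
The matrix $U_i$ encodes the initial guess through
$$U_i\zeta_i(\theta')=\Big(\big(\chi_i(\theta')-\chi_i(\theta^0)\big)\otimes h',\ \ H'(p_c'-p_c^0),\ \ h'-\frac{h^{0\top}h'}{\|h^0\|^2}h^0\Big). \tag{8}$$
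The right side is linear in $\zeta_i(\theta')$ because $h'$ is the last block of $\chi_i(\theta')\otimes h'$.

Let $\Phi$ and $\bar\Phi$ be the transition matrices of $F$ and $\bar F$. Differentiating $\xi^\top W_i\xi$ along $\dot\xi=\bar F\xi$ shows that, for every $\xi\in\mathbb R^{93}$,
$$\xi^\top W_i(t)\xi=e^{-2\lambda(t-t_0)}\|U_i\bar\Phi(t_0,t)\xi\|^2+\int_{t_0}^te^{-2\lambda(t-\tau)}\|\pi(\bar z_i)D\bar\Phi(\tau,t)\xi\|^2d\tau. \tag{9}$$
Define the cost and the distance
$$J(t,\theta')=\sum_i\zeta_i(\theta')^\top W_i(t)\zeta_i(\theta'),$$
$$\mathsf d(\theta',\theta'')=\|H'-H''\|+\|p_c'-p_c''\|+\sum_i\|\chi_i(\theta')-\chi_i(\theta'')\|.$$

**Lemma 2.** *Let Assumption 1 hold and let $\varepsilon\le1$. Then:*

*(a) $\theta(t)$ is bounded, and $\mathsf d(\theta',\theta(t))\asymp\|\theta'-\theta(t)\|$ for $\theta'\in\Theta$.*

*(b) $\sum_i\|U_i\zeta_i(\theta')\|\asymp\mathsf d(\theta',\theta^0)$ for $\theta'\in\Theta$.*

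*(c) $\|\Phi(\tau,t)\|+\|\bar\Phi(\tau,t)\|\le C(1+|t-\tau|)^2$ and $\|\bar\Phi(\tau,t)-\Phi(\tau,t)\|\le C\varepsilon(1+|t-\tau|)^5$. The same bounds hold with $A$ in place of $F$.*

*(d) $J(t,\theta(t))\le CE(t)^2$.*

*Proof.* See Appendix A.

### B. State and Calibration Estimation

In the calibrated case let $\Theta_t=\Theta$. In the uncalibrated case let
$$\Theta_t=\{\theta'\in\Theta:\ \bar z_i(t)^\top y_i(\theta')\ge r_0,\ \ \|y_i(\theta')\|\le r_1\ \text{ for all }i\}.$$
The estimate is any global minimizer
$$\hat\theta(t)\in\operatorname*{argmin}_{\theta'\in\Theta_t}J(t,\theta'). \tag{10}$$
For fixed $(R',H')$, each $\zeta_i$ is affine in the other variables, so the problem is convex in them. The nonconvex part is a search over a compact set of dimension at most eleven, whatever the value of $N$.

Seen from the inertial frame, a calibration error $L$ acts as $RLR^\top$. The next lemma shows that, if no body axis is fixed, this action cannot be concealed even on a single plane.

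**Lemma 3.** *Let $R:[0,T]\to\mathbb{SO}(3)$ be continuous, and suppose that $R(\cdot)d$ is nonconstant for every $d\ne0$. Let $L\in\mathbb R^{3\times3}$ and $\Lambda(\tau)=R(\tau)LR(\tau)^\top$. Suppose that there are a two-dimensional subspace $\mathcal V$ and a scalar function $\kappa$ for which one of the following holds:*

*(a) $L$ is invertible, and $\Lambda(\tau)u=\kappa(\tau)\Lambda(T)u$ for all $\tau$ and all $u\in\mathcal V$;*

*(b) $\Lambda(\tau)u=\Lambda(T)u+\kappa(\tau)u$ for all $\tau$ and all $u\in\mathcal V$.*

*Then $L$ is a multiple of the identity.*

*Proof.* See Appendix B.

Part (a) excludes finite calibration errors, and part (b) excludes infinitesimal ones. Together they yield a global observability inequality.

**Proposition 1.** *Let Assumption 1 hold. In the uncalibrated case, let Assumptions 2 and 3 and condition (4) hold as well. Then there are $T,\mu>0$ such that, for all $t\ge T$,*
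$$\sum_i\int_{t-T}^t\|\pi(z_i(\tau))D\Phi(\tau,t)\zeta_i(\theta')\|^2d\tau\ge\mu\|\theta'-\theta(t)\|^2. \tag{11}$$
*In the calibrated case this holds for every $\theta'\in\Theta$. In the uncalibrated case it holds for every $\theta'\in\Theta$ with*
$$z_i(t)^\top y_i(\theta')\ge r_0/2,\qquad\|y_i(\theta')\|\le r_1\qquad\text{for all }i. \tag{12}$$

*Proof.* See Appendix C.

This leads to the main result.

**Theorem 1.** *Consider (1)–(2) with continuous bounded IMU signals, under Assumption 1.*

*(i) In the calibrated case, the observer (7), (10) is consistent and robustly UGES with rate $\lambda$, for every choice of $\lambda>0$.*

*(ii) In the uncalibrated case, under Assumptions 2 and 3, the following are equivalent:*

- *(a) The motion satisfies (4).*
- *(b) For every choice of $\lambda>0$, the observer (7), (10) is consistent and robustly UGES with rate $\lambda$.*
- *(c) Some consistent observer is robustly UGES with some rate.*

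*Proof.* We first prove (i) and (a)⇒(b) together.

*Existence and consistency.* Take $\varepsilon_0\le1$. In the uncalibrated case, also take $\varepsilon_0\le r_0/(2r_1)$. Then $\theta(t)\in\Theta_t$, and in the uncalibrated case every point of $\Theta_t$ satisfies (12).

The vector $\bar\Phi(\tau,t)\zeta_i(\theta')$ is the value of $\zeta_i$ at time $\tau$ along the solution of (1) with inputs $(\bar\omega,\bar a)$ that ends at $\theta'$. By the first term of (9) and Lemma 2(a)–(c), the sublevel sets of $J(t,\cdot)$ are compact. So a minimizer exists.

If the guess and the signals come exactly from a solution as in the definition of consistency, that solution is feasible and has zero cost. Every point of zero cost lies on the solution starting at $\theta^0$, by Lemma 2(b). This proves consistency.

*Stability.* By minimality and Lemma 2(d),
$$J(t,\hat\theta(t))^{1/2}\le CE(t). \tag{13}$$
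Let $T$ and $\mu$ be given by Proposition 1, and write $\tilde\theta=\hat\theta(t)-\theta(t)$.

Suppose that $t\ge t_0+T$. Keep only the integral over $[t-T,t]$ in (9), and replace $(\bar z_i,\bar\Phi)$ by $(z_i,\Phi)$. Since $\|\zeta_i(\hat\theta(t))\|\le C(1+\|\tilde\theta\|)$, Lemma 2(c) and (11) give
$$e^{\lambda T}J(t,\hat\theta(t))^{1/2}\ge\sqrt\mu\,\|\tilde\theta\|-C\varepsilon(1+\|\tilde\theta\|).$$
Reduce $\varepsilon_0$ so that $C\varepsilon_0\le\sqrt\mu/2$. Then (13) implies (5).

Suppose that $t\le t_0+T$, so that $\|\theta^0-\theta(t_0)\|\le e^{\lambda T}E(t)$. Let $\theta^-$ be the value at $t_0$ of the solution with inputs $(\bar\omega,\bar a)$ that ends at $\hat\theta(t)$. The first term of (9), Lemma 2(b) and (13) give $\mathsf d(\theta^-,\theta^0)\le CE(t)$. Hence $\mathsf d(\theta^-,\theta(t_0))\le CE(t)$. Propagating the vectors $\chi_i$ forward with Lemma 2(c) gives $\mathsf d(\hat\theta(t),\theta(t))\le CE(t)$, and (5) follows from Lemma 2(a).

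*Necessity.* The implication (b)⇒(c) is immediate. Assume (c), and suppose that (4) fails. For each integer $k\ge1$ there are then $t_k\ge0$ and $d_k\in\mathbb S^2$ with
$$\int_{t_k}^{t_k+k}\|(R(\tau)-R(t_k))d_k\|^2d\tau<1/k.$$
Since $R$ is Lipschitz, the maximum $\varepsilon_k$ of $\|(R(\tau)-R(t_k))d_k\|$ on this interval tends to zero.

Define $\theta'$ by changing only two components of $\theta$:
$$p'=p-R(t_k)d_k,\qquad p_c'=p_c+d_k.$$
This is a solution with the same IMU signals, and $\|\theta'-\theta\|\equiv\sqrt2$. On $[t_k,t_k+k]$ its camera center is within $\varepsilon_k$ of $c$. For large $k$, therefore, $r_0\le\|y_i(\theta')\|\le r_1$ and $\|z_i'-z_i\|\le C\varepsilon_k$ on that interval.

Start the observer at $t_k$ from $\theta'(t_k)$, with the signals of $\theta'$. By consistency it returns $\theta'$. These signals are also admissible noisy signals of the true motion, so (5) gives
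$$\sqrt2\le\alpha\big(\sqrt2\,e^{-\lambda k}+C\varepsilon_k\big).$$
This is false for large $k$. ∎

**Remark 2.** The necessity proof changes only the lever arm $p_c$ and the position. Thus, under the assumptions of the theorem, the rotation needed for these three calibration parameters already suffices for all eleven. Global stability does not conflict with the topology of $\mathbb{SO}(3)$, because the filter evolves in a vector space and (10) may be discontinuous.

The criterion extends to an accelerometer that reads $a+b_a$, with $b_a$ constant and unknown. Append $b_a$ to $\theta$ and insert it in $\chi_i$, whose dynamics remain linear. Let $\Gamma(\tau,t)=\int_t^\tau(\tau-s)R(s)\,ds$.

**Corollary 1.** *With an unknown accelerometer bias, Theorem 1(ii) holds with (4) replaced by the following condition: there are $\delta_b,\mu_b>0$ such that*
$$\int_t^{t+\delta_b}\|R(\tau)d+\Gamma(\tau,t)b+f(\tau)\|^2d\tau\ge\mu_b(\|d\|^2+\|b\|^2) \tag{14}$$
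*for all $t\ge0$, all $d,b\in\mathbb R^3$ and all $f\in\mathcal P$.*

*Proof.* See Appendix D.

### C. An Explicit Estimate under Stronger Excitation

We return to the unbiased model. For richer motions, the minimization and Assumption 3 can both be dropped. Compute the estimate as follows.

1. Take an eigenvector of $W_i(t)$ for its smallest eigenvalue. Scale it so that its block $\hat h_i$, in the position of $h$, represents a matrix $\hat H_i$ of determinant one.
2. Multiply its first 90 entries by $(I_{10}\otimes\hat h_i^\top)/\|\hat h_i\|^2$ to obtain $\hat\chi_i$. Let $\hat s_i\in\mathbb R^3$ be the first block of $\hat\chi_i$.
3. Take $\hat H=\hat H_1$ and read $\hat v,\hat\eta$ from $\hat\chi_1$. Obtain $\hat p_c$ by applying $\hat H^{-1}$ to the last three entries of the first scaled eigenvector.
4. Let $\hat R$ map the right-handed Gram–Schmidt frame of $(\hat s_2-\hat s_1,\hat s_3-\hat s_1)$ to that of $(p_2-p_1,p_3-p_1)$. Set $\hat p=p_1-\hat R\hat s_1$ and $\hat p_i=\hat p+\hat R\hat s_i$ for $i>M$.

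Let $x_i=R^\top(p_i-c)$. Let $\varphi_i\in\mathbb R^{36}$ list the three entries of $x_i$, their six quadratic monomials, and their 27 products with the entries of $R$.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that $\int_t^{t+\delta}\varphi_i\varphi_i^\top d\tau\ge\mu I$ for some $\delta,\mu>0$, all $i$ and all $t\ge0$. Then there are $T,\alpha,\varepsilon_0>0$ such that, for every $\theta^0\in\Theta$, steps 1–4 are well defined and satisfy (5) whenever $t\ge t_0+T$ and $E(t)\le\varepsilon_0$. The condition on the $\varphi_i$ holds for an open dense set of $C^2$ motions of any given period.*

*Proof.* See Appendix E.

In particular, with exact measurements this estimate converges exponentially from every initial guess.

## V. Examples

Both examples are analytical. We report no numerical simulation.

### A. A Figure-Eight Flight

The motion simulated in [1] has $p(t)=2(\sin t,\sin t\cos t,1)$, $\omega(t)=(-\cos2t,1,\sin2t)$ and $\|p_c\|<0.07$. Place the landmarks on the ground at height zero, four of them known with no three of these aligned. Then (P) holds, Assumption 2 holds for suitable constants, and (4) follows from Remark 1.

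In every period, $c$ passes within $0.07$ of each of $(2,0,2)$, $(-2,0,2)$ and $(\sqrt2,1,2)$. No line passes within $0.1$ of all three points. Since $c$ is bounded and Lipschitz, (3) follows. Theorem 1(ii) therefore applies to this flight with $\mathcal K$, $R_c$ and $p_c$ all unknown.

### B. Three Landmarks Are Not Enough

Case (P) allows $N=4$. This number cannot be lowered.

**Proposition 3.** *Let $N=M=3$ with any non-aligned landmarks, and let $\bar h>\sqrt3$. There is a smooth periodic motion, with the camera staying away from the plane of the landmarks, that satisfies Assumption 1, Assumption 2 for suitable $r_0,r_1$, and (4), but along which no consistent observer is robustly UGES in the uncalibrated case.*

*Proof.* We use the dolly-zoom effect. Choose coordinates with $p_3=0$, $p_1=(u_1,\ell,0)$ and $p_2=(u_2,\ell,0)$, where $\ell>0$. Let $e_1,e_2,e_3$ be the standard basis. Take $H=I$, $p_c=0$, $\phi=\frac12\sin t$, and
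$$R=\exp(\phi e_1^\times)\exp(te_3^\times),\qquad p=-\ell(2+\sin\phi)Re_3.$$

The camera moves periodically along an arc of a limaçon that does not meet the plane of the landmarks. The arc is not straight, so (3) holds. If $Rd$ is constant, the instants $0$ and $\pi$ show that $d$ is parallel to $e_3$. Since $Re_3$ is not constant, (4) holds by periodicity.

Landmarks 1 and 2 have constant depth $2\ell$, and landmark 3 stays on the optical axis. Consequently, for every $s>0$, the calibration
$$\mathcal K'=\operatorname{diag}(1+s,1+s,1),\qquad R_c'=I,\qquad p_c'=-2\ell s\,e_3$$
produces exactly the same measurements. It is admissible for small $s$. A consistent observer initialized on this second solution never leaves it, which contradicts (5). ∎

## VI. Conclusions

Under the hypotheses of [1], known bounds on ranges and conditioning, and either of two scene conditions, robust global exponential estimation with an uncalibrated pinhole camera is possible exactly when the rotation satisfies (4). With a calibrated camera, the hypotheses of [1] alone suffice.

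The observer that attains the exact criterion requires a global minimization, for which we claim no efficient algorithm. Its constants come from a compactness argument and are not explicit. The eigenvector estimate avoids the minimization but needs more excitation. Gyroscope bias, lens distortion, time offsets and loss of landmarks from view are not covered.

## Appendix

We repeatedly use $Gx\times Gu=(\det G)G^{-\top}(x\times u)$. For $G$ in a compact set of invertible matrices and $x\ne0$, it gives
$$\big\|\pi(Gx/\|Gx\|)\,Gu\big\|\ge C^{-1}\|x\times u\|/\|x\|. \tag{15}$$

### A. Proof of Lemma 2

(a) Apply Lemma 1 to $\Psi=\pi(b_1)$ and $f(\tau)=p_1-p(t)-(\tau-t)\dot p(t)$. Since $\ddot p=g+Ra$ is bounded, $\|f-(p_1-c)\|\le C$ on $[t,t+T]$. Thus $\|\pi(b_1)f\|\le C$, and Lemma 1 bounds $f$ on this interval. Hence $p$, $v$ and $\theta$ are bounded.

The first block of $\chi_i(\theta')-\chi_i(\theta)$ is
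$$R'^\top\big((p_i'-p_i)-(p'-p)\big)+(R'-R)^\top(p_i-p).$$
This gives $\mathsf d\le C\|\theta'-\theta\|$. Conversely, the differences of these blocks for $i\le3$ control $R'^\top-R^\top$ on $p_2-p_1$ and $p_3-p_1$. Since both matrices are rotations, they also control it on the cross product of these vectors. So $\|R'-R\|\le C\mathsf d$. The block $i=1$ then controls $p'-p$, and the blocks $i>M$ control $p_i'-p_i$.

(b) Admissible matrices $H'$ and their inverses are uniformly bounded, which handles the first two components of (8). The third is $\operatorname{vec}\Xi$, where $\Xi=H'-sH^0$, the scalar $s$ is bounded, and $\|\Xi\|\le\|H'-H^0\|$. Moreover,
$$\tfrac34|1-s|\le|1-s^3|=|\det H'-\det(sH^0)|\le C\|\Xi\|.$$
Hence $\|H'-H^0\|\le C\|\Xi\|$.

(c) The diagonal blocks of $A$ are skew-symmetric. The only couplings lead from $(\eta,1)$ to $v$ and from $v$ to the first block. Two applications of variation of constants give the quadratic bounds. The remaining bound follows from
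$$\bar\Phi(\tau,t)-\Phi(\tau,t)=\int_t^\tau\bar\Phi(\tau,s)(\bar F-F)(s)\Phi(s,t)\,ds.$$

(d) Let $\bar\theta(\cdot)$ be the solution with inputs $(\bar\omega,\bar a)$ and $\bar\theta(t)=\theta(t)$. It has the true $H$ and $p_c$. By (a) and (c),
$$\mathsf d(\bar\theta(\tau),\theta(\tau))\le C\varepsilon(1+t-\tau)^5.$$
Take $\xi=\zeta_i(\theta(t))$ in (9). By (a) and (b), the norm in the first term is at most $C\|\theta^0-\theta(t_0)\|+C\varepsilon(1+t-t_0)^5$. By (6), the norm in the integrand is at most $C\varepsilon(1+t-\tau)^5$. The exponential weights absorb the polynomial factors. ∎

### B. Proof of Lemma 3

Let $n$ be a unit normal to $\mathcal V$ and let $\Lambda_0=\Lambda(T)$. The function $\kappa$ is continuous, and in case (a) it does not vanish. In case (a), put $\rho=1/\kappa$ and $Z=\rho\Lambda$. In case (b), put $\rho=-\kappa$ and $Z=\Lambda+\rho I$. In both cases $Z(\tau)$ agrees with $\Lambda_0$ on $\mathcal V$, so
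$$Z(\tau)=\Lambda_0+m(\tau)n^\top$$
for some $m(\tau)\in\mathbb R^3$. Also, $Z$ is orthogonally similar to $\rho L$ in case (a) and to $L+\rho I$ in case (b).

*Step 1: $\rho$ is constant.* Suppose first that the pair $(\Lambda_0,n^\top)$ is unobservable. Then $\Lambda_0$ has a complex eigenvector annihilated by $n^\top$. Its eigenvalue is an eigenvalue of every $Z(\tau)$. This leaves finitely many values for $\rho$, where in case (a) we use the invertibility of $L$.

Suppose now that the pair is observable. By pole placement, the affine map from $m$ to the characteristic polynomial of $\Lambda_0+mn^\top$ is a bijection onto the real monic cubics. The coefficients of the characteristic polynomial of $\rho L$, or of $L+\rho I$, are polynomials in $\rho$ of degree at most three. The constant coefficient has degree exactly three. Hence $m(\tau)=\mathbf m(\rho(\tau))$ for a real vector polynomial $\mathbf m$ of degree three.

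Orthogonal similarity preserves the norm, so each value of $\rho$ satisfies
$$\|\Lambda_0+\mathbf m(\rho)n^\top\|^2=\|\rho L\|^2\quad\text{or}\quad\|\Lambda_0+\mathbf m(\rho)n^\top\|^2=\|L+\rho I\|^2,$$
respectively. The left side has degree six in $\rho$ and the right side has degree two. Again $\rho$ takes finitely many values.

By continuity, $\rho\equiv\rho(T)$, which is $1$ in case (a) and $0$ in case (b). Thus $Z=\Lambda$.

*Step 2: a nonscalar $L$ forces a fixed axis.* In an orthonormal basis ending with $n$,
$$\Lambda(\tau)=\begin{bmatrix}B&x(\tau)\\l^\top&\gamma(\tau)\end{bmatrix},$$
with $B$ and $l$ constant. The quantities $\operatorname{tr}\Lambda$, $\|\Lambda\|^2$ and $\operatorname{tr}\Lambda^2$ are constant. Therefore so are $\gamma$, $\|x\|$ and $l^\top x$. Suppose that $L$ is not scalar.

Assume that $x$ is constant, so that $RLR^\top\equiv\Lambda_0$. If $L$ has a nonzero skew-symmetric part $d^\times$, then $Rd$ is constant. Otherwise $L$ is symmetric and has a simple eigenvalue with a unit eigenvector $d$. Then $Rd$ is a unit eigenvector of $\Lambda_0$ for that eigenvalue, and it is constant by continuity.

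Assume that $x$ is not constant. It then covers an arc of a circle centered at the origin, which forces $l=0$. Thus $\Lambda^\top n=\gamma n$, and the unit vector $d(\tau)=R(\tau)^\top n$ lies in $\ker(L^\top-\gamma I)$.

- If this kernel is a line, $d$ is constant by continuity.
- Otherwise $\Lambda(\tau)-\gamma I$ has rank one. The columns of $B-\gamma I$ are parallel to every $x(\tau)$, so they vanish. The row space of $\Lambda-\gamma I$ is then spanned by $n$, and that of $L-\gamma I$ by $d(\tau)$. Again $d$ is constant.

In both cases $Rd\equiv n$. Every alternative contradicts the hypothesis on $R$. ∎

### C. Proof of Proposition 1

Extend $\theta'$ backward from time $t$ as a solution with the true inputs. The integrand in (11) is then $\|\pi(z_i)y_i(\theta'(\tau))\|^2$.

In the calibrated case, $y_i(\theta')-y_i(\theta)=HR^\top f_i$, where $R^\top f_i$ is the first block of $\chi_i(\theta')-\chi_i(\theta)$. By (1), $\dot f_i=-R(v'-v)$, and $\ddot f_i=-R(\eta'-\eta)$ is constant. So $f_i\in\mathcal P$. Inequality (15), Lemma 1 with $\Psi=\pi(b_i)$, and Lemma 2(a) give (11).

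The rest of the proof concerns the uncalibrated case. Take $T=\max(\delta_o,\delta_r)$ and shift the time window to $[0,T]$.

**Step 1: error coordinates.** The matrix $S=R'R^\top$ is constant. Put
$$L=H'^{-1}H,\qquad \Lambda=RLR^\top,\qquad q_i=S^\top p_i',\qquad e=S^\top c',\qquad d=p_c'-p_c.$$
The function $f=S^\top p'-p$ has the constant second derivative $S^\top g'-g$. Hence $f\in\mathcal P$ and
$$e=c+Rd+f. \tag{16}$$
Fix a norm on $\mathcal P$ and set
$$\Delta=\|S-I\|+\|L-I\|+\sum_i\|q_i-p_i\|+\|d\|+\|f\|.$$
We have $p'=S(p+f)$, $v'=v+R^\top\dot f$, $\eta'=\eta+R^\top\ddot f$ and $H'-H=H'(I-L)$. It follows that $\|\theta'-\theta\|\le C\Delta$.

With $G=H'R^\top$, we have $y_i(\theta')=G(q_i-e)$ and $y_i(\theta)=G\Lambda(p_i-c)$. By (15), it suffices to prove
$$\sum_i\big\|(q_i-e)\times\Lambda(p_i-c)\big\|_{L^2[0,T]}\ge C^{-1}\Delta. \tag{17}$$

Suppose that (17) fails. Then there is a sequence of windows and of states satisfying (12), with $\Delta_k>0$, along which the left side is $o(\Delta_k)$. The functions $R$ and $c$ are bounded and Lipschitz. After passing to a subsequence, their shifts converge uniformly, and $\Delta_k$ converges in $[0,\infty]$.

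Denote the limit functions by $R$ and $c$ again. The lower bounds on distances in Assumptions 2 and 3 pass to the limit, as do (3) and (4). In particular:

- **(E1)** A constant vector parallel to $p_i-c(\tau)$ for all $\tau$ is zero.
- **(E2)** $R$ satisfies the hypothesis of Lemma 3.
- **(E3)** If $Rd+f\equiv0$ with $f\in\mathcal P$, then $d=0$ and $f=0$.

For (E3), the polynomial $f$ has constant norm and is therefore constant, so (E2) applies.

**Step 2: consequences of (G).** Let $U,V:\mathbb R^3\to\mathbb R^3$ be affine, with $U$ invertible. Under (G), the following hold.

- **(F1)** If $\beta\ne0$ and $\det[\beta,U(p_i),V(p_i)]=0$ for all $i$, then $V=\kappa U+w\beta$ for a scalar $\kappa$ and a scalar affine function $w$.
- **(F2)** If $U(p_i)\times V(p_i)=0$ for all $i$, then $V=\kappa U$ for a scalar $\kappa$.
- **(F3)** An affine function vanishing at all landmarks outside some plane is zero.

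For (F1), use a basis whose third vector is $\beta$. The ruled polynomial $U_1V_2-U_2V_1$ vanishes at all landmarks, so it is zero. Since $U_1$ and $U_2$ are coprime of degree one, $(V_1,V_2)=\kappa(U_1,U_2)$. For (F2), apply this argument to each pair of coordinates. For (F3), the product of the function with an equation of the plane is ruled and vanishes at all landmarks.

**Step 3: $\Delta_k$ has no finite positive limit.** Otherwise, the error coordinates converge along a subsequence, and their limits satisfy
$$q_i-e(\tau)=\gamma_i(\tau)\Lambda(\tau)(p_i-c(\tau)) \tag{18}$$
for scalars $\gamma_i(\tau)$. Here $\det L=1$, $q_i=S^\top p_i$ for $i\le M$, and $\gamma_i(T)>0$ by (12). We show that $L=S=I$, $q_i=p_i$ and $e=c$. By (16) and (E3), this gives $\Delta=0$, a contradiction.

*Case (G).* Put
$$U(x)=\Lambda(T)(x-c(T)),\qquad V_\tau(x)=\Lambda(\tau)(x-c(\tau)),\qquad\beta(\tau)=e(\tau)-e(T).$$
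By (18),
$$\gamma_i(\tau)V_\tau(p_i)=\gamma_i(T)U(p_i)-\beta(\tau).$$
If $\beta(\tau)\ne0$, (F1) gives $V_\tau=\kappa(\tau)U+w_\tau\beta(\tau)$. Here $\kappa(\tau)\ne0$ because $V_\tau$ is invertible. For a landmark outside the line $\{x:U(x)\times\beta(\tau)=0\}$, comparing coefficients gives
$$w_\tau(p_i)/\kappa(\tau)=-1/\gamma_i(T).$$
All these lines pass through $c(T)$, so any two of them lie in a plane. By (F3), $w=w_\tau/\kappa(\tau)$ does not depend on $\tau$. If $\beta(\tau)=0$, then (F2) applies because $\gamma_i(T)\ne0$. Taking $w=0$ if $\beta\equiv0$, we obtain for all $\tau$ and $x$
$$\Lambda(\tau)(x-c(\tau))=\kappa(\tau)\big[\Lambda(T)(x-c(T))+w(x)\beta(\tau)\big]. \tag{19}$$

Restrict the linear part of (19) to a plane orthogonal to $\nabla w$. Lemma 3(a) and $\det L=1$ give $L=I$. The linear part now reads $(1-\kappa)I=\kappa\beta\nabla w^\top$, and comparing ranks gives $\kappa=1$. At $x=0$, (19) becomes $c(T)-c(\tau)=w(0)\beta(\tau)$. Since $c$ is not constant by (E1), $w(0)\ne0$. Hence $e=\sigma c+e_0$ for a constant scalar $\sigma$ and a constant vector $e_0$.

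Now (18) reads $q_i-\sigma p_i-e_0=(\gamma_i-\sigma)(p_i-c)$. By (E1), $q_i=\sigma p_i+e_0$ and $\sigma=\gamma_i(T)>0$. The three known landmarks then force $\sigma=1$, $S=I$ and $e_0=0$.

*Case (P).* There are nonzero scalars $\alpha_1,\dots,\alpha_4$ with $\sum\alpha_i=0$ and $\sum\alpha_ip_i=0$. By (18), $\sum\alpha_i\gamma_i(p_i-c)=0$. The four vectors $p_i-c$ span $\mathbb R^3$, so their linear relation is unique up to a factor. Hence $\gamma_1=\dots=\gamma_4=:\gamma$.

Subtracting the equations (18) for different $i\le4$ gives $S^\top u=\gamma(\tau)\Lambda(\tau)u$ for all $u$ parallel to the plane. In particular, $\gamma$ does not vanish, and Lemma 3(a) gives $L=I$. Then $\gamma$ is constant, positive and of modulus one. Thus $S=I$ and $e=c$, and (E1) gives $q_i=p_i$ for all $i$.

**Step 4: $\Delta_k$ does not tend to zero.** Otherwise, divide $S^\top-I$, $L-I$, $q_i-p_i$, $d$ and $f$ by $\Delta_k$. Along a subsequence they converge to limits $\vartheta^\times$, $X$, $\tilde q_i$, $\tilde d$ and $\tilde f$, which are not all zero. Here $\operatorname{tr}X=0$, and $\tilde q_i=\vartheta\times p_i$ for $i\le M$.

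Put $Y=RXR^\top$ and $\tilde e=R\tilde d+\tilde f$. Dividing the cross products in (17) by $\Delta_k$ and passing to the limit gives
$$\tilde q_i-\tilde e(\tau)=\big(\nu_i(\tau)I+Y(\tau)\big)(p_i-c(\tau)) \tag{20}$$
for scalars $\nu_i(\tau)$. We show that $X$, $\vartheta$, $\tilde q_i$ and $\tilde e$ vanish. By (E3), all the limits are then zero, a contradiction.

*Case (G).* Put $U(x)=x-c(T)$, $\beta(\tau)=c(\tau)-c(T)$ and
$$V_\tau(x)=\tilde e(\tau)-\tilde e(T)+Y(\tau)(x-c(\tau))-Y(T)(x-c(T)).$$
By (20),
$$V_\tau(p_i)=\big(\nu_i(T)-\nu_i(\tau)\big)U(p_i)+\nu_i(\tau)\beta(\tau).$$
If $\beta(\tau)\ne0$, (F1) gives $V_\tau=\kappa(\tau)U+w_\tau\beta(\tau)$. For a landmark off the line through $c(T)$ and $c(\tau)$, comparing coefficients gives $w_\tau(p_i)+\kappa(\tau)=\nu_i(T)$. By (F3), $w=w_\tau+\kappa(\tau)$ does not depend on $\tau$. Using (F2) when $\beta(\tau)=0$, we get $V_\tau=\kappa U+(w-\kappa)\beta$ for all $\tau$. Its linear part is
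$$Y(\tau)-Y(T)=\kappa(\tau)I+\beta(\tau)\nabla w^\top.$$

Lemma 3(b) and $\operatorname{tr}X=0$ give $X=0$. Comparing ranks gives $\kappa=0$, and evaluating at $x=0$ gives $\tilde e=\sigma c+e_0$ with $\sigma$ and $e_0$ constant. By (20) and (E1), $\tilde q_i=\sigma p_i+e_0$. Hence $\vartheta\times u=\sigma u$ for $u=p_2-p_1$ and $u=p_3-p_1$. This forces $\sigma=0$ and $\vartheta=0$, and then $e_0=0$.

*Case (P).* The relation with coefficients $\alpha_i$ gives $\nu_1=\dots=\nu_4=:\nu$. Thus $\vartheta\times u=\nu(\tau)u+Y(\tau)u$ for all $u$ parallel to the plane. Lemma 3(b) gives $X=0$. It follows that $\nu=0$, $\vartheta=0$ and $\tilde e=0$, and (E1) gives $\tilde q_i=0$ for all $i$.

**Step 5: $\Delta_k$ does not tend to infinity.** Otherwise, divide $q_i$, $d$ and $f$ by $\Delta_k$. Since $S$ and $L$ stay in compact sets, a subsequence has limits $\tilde q_i,\tilde d,\tilde f$ that are not all zero, and $L$ converges to an invertible matrix. Put $\tilde e=R\tilde d+\tilde f$.

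The upper bound in (12) gives $\tilde q_i=\tilde e(T)$ for all $i$. Since $q_1=S^\top p_1$ is bounded, all the $\tilde q_i$ vanish. The limit of the cross products in (17) then gives $\tilde e\times\Lambda(p_i-c)=0$ for all $i$. The landmarks are not aligned, so at each time two of the vectors $\Lambda(p_i-c)$ are independent. Therefore $\tilde e\equiv0$, and (E3) gives a contradiction.

Steps 3–5 exclude every possible limit of $\Delta_k$, which proves (17). ∎

### D. Proof of Corollary 1

Taking $b=0$ and $f=-R(t)d$ shows that (14) implies (4). Lemma 2 is unchanged, since the bias adds only a coupling from a constant state to $v$.

In Appendix C, take $T=\max(\delta_o,\delta_b)$, put $b=b_a-b_a'$, and add $\|b\|$ to $\Delta$. Now $S^\top p'-p=\Gamma(\cdot,0)b+f$ with $f\in\mathcal P$, so (16) becomes $e=c+Rd+\Gamma b+f$. The function $\Gamma$ converges uniformly along with $R$, and (14) passes to the limit. Thus $Rd+\Gamma b+f\equiv0$ forces $d=b=0$ and $f=0$. This replaces (E3), and Steps 2–5 are otherwise the same. The stability proof of Theorem 1 then applies.

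Conversely, suppose that (14) fails, and fix an integer $k\ge1$. There are windows of length $k$, unit vectors $(d,b)$ and polynomials $f\in\mathcal P$ for which $Rd+\Gamma b+f$ is arbitrarily small in $L^2$. For fixed $k$ these polynomials are bounded on their windows, so the functions $Rd+\Gamma b+f$ have a common Lipschitz constant. We can therefore choose one whose supremum on its window $[t_k,t_k+k]$ is at most $1/k$. Restricting it to $[t_k,t_k+1]$ bounds $f(t_k)$, $\dot f(t_k)$ and $\ddot f$ independently of $k$.

Consider the solution with
$$p'=p+\Gamma(\cdot,t_k)b+f,\qquad g'=g+\ddot f,\qquad p_c'=p_c+d,\qquad b_a'=b_a-b,$$
and with the true $R$, $H$ and landmarks. It has the same IMU readings as the true motion, and $\|c'-c\|\le1/k$ on the window. Its distance to $\theta$ is at most $C$ at $t_k$ and at least $1$ at $t_k+k$. Consistency and (5) give $1\le C\alpha(e^{-\lambda k}+1/k)$, which is false for large $k$. ∎

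### E. Proof of Proposition 2

Fix $i$, and let $B_1,\dots,B_9$ be the standard basis of $\mathbb R^{3\times3}$. Every solution of $\dot\xi=F\xi$ can be written uniquely as
$$\xi=\Big(\sum_j\chi^j\otimes\operatorname{vec}(HB_j),\ Hd_0\Big),\qquad\dot\chi^j=A\chi^j.$$
Let $l_j$ be the last entry of $\chi^j$, which is constant. As in the calibrated case of Appendix C, the first block of $\chi^j-l_j\chi_i$ is $R^\top f_j$ with $f_j\in\mathcal P$. With $L=\sum_jl_jB_j$ and $d=Lp_c-d_0$, we obtain
$$H^{-1}D\xi=Lx_i+d+\sum_jB_jR^\top f_j.$$
Expand the polynomials about $t$. The linear map $\xi(t)\mapsto(L,d,f_1,\dots,f_9)$ and its inverse are then bounded uniformly in $t$, and the map sends $\zeta_i(\theta(t))$ to $(I,0,\dots,0)$.

Each component of $x_i\times H^{-1}D\xi$ equals $\varphi_i^\top$ times a vector polynomial of degree at most two. The coefficients of these polynomials are fixed linear functions of $(L,d,f_1,\dots,f_9)$. They all vanish only if
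$$x\times\Big(Lx+d+\sum_jB_jQ^\top f_j\Big)=0\qquad\text{for all }x\in\mathbb R^3,\ Q\in\mathbb R^{3\times3}.$$
This forces $L$ to be scalar, $d=0$ and all $f_j=0$. By (15) and Lemma 1 with $\Psi=\varphi_i^\top$, there is a $T$ such that
$$\int_{t-T}^t\|\pi(z_i)D\Phi(\tau,t)\xi\|^2d\tau\ge C^{-1}\operatorname{dist}\big(\xi,\mathbb R\zeta_i(\theta(t))\big)^2\qquad\text{for all }\xi\in\mathbb R^{93}. \tag{21}$$

Let $\xi_i$ be a unit eigenvector of $W_i(t)$ for its smallest eigenvalue. Since $\|\zeta_i\|\ge\|h\|\ge\sqrt3$, Lemma 2(d) gives $\xi_i^\top W_i\xi_i\le CE(t)^2$. For $t\ge t_0+T$, it follows from (9), Lemma 2(c) and (21) that $\xi_i$ lies within $CE(t)$ of one of the vectors $\pm\zeta_i/\|\zeta_i\|$.

Steps 1–4 return $\theta(t)$ at these exact vectors, for every choice of signs. They are smooth on a neighborhood of the compact closure of the set of such vectors. This proves (5) when $E(t)$ is small enough.

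For a periodic motion, the excitation condition says that the values of each $\varphi_i$ span $\mathbb R^{36}$, which is an open condition. The 36 entries are linearly independent analytic functions of $(R,x_i)\in\mathbb{SO}(3)\times\mathbb R^3$, so they remain independent on every nonempty open set. One can therefore perturb the pose arbitrarily little at 36 instants, successively, so that the corresponding values of $\varphi_i$ are independent. Smooth bump functions extend these changes to a $C^2$-small perturbation of the motion. This proves density for each $i$, and a finite intersection of open dense sets is open and dense. ∎
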